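# An Arcsine Law for Predictive Risk Estimation in Linear Mixed Models with Unknown Unit Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the Kullback–Leibler (KL) risk of shrinkage predictive densities can be estimated in a Gaussian linear mixed model when each of the $n$ units has its own unknown noise variance. The fixed effects are known. The (effect, variance) pairs are i.i.d., with bounded variances and mild moment conditions, and the two coordinates may be dependent. Let $\rho<1$ be the ratio of the largest past design precision to the largest combined past and future precision, and consider bounded designs in which positive fractions of the units approach each extreme. With at least two and at most $o(\log n)$ replicates per unit, the minimax error of uniform risk estimation over priors with bounded second moment is $n^{-\arcsin(\rho)/\pi+o(1)}$. With $\kappa\log n$ replicates we also find the exponent explicitly. It increases with $\kappa$ and reaches $\rho/2$, which known variances allow, only in the limit. An explicit estimator attains these rates and gives an oracle inequality whose exponent cannot be improved even for a family of two priors.

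**Keywords:** Empirical Bayes; Kullback–Leibler loss; Linear mixed models; Minimax lower bounds; Risk estimation; Unknown heteroscedasticity.

## 1 Introduction

This paper concerns the limits of risk-based tuning of predictive density estimates (prdes) in linear mixed models (LMMs). After the known fixed effects are subtracted, unit $i=1,\dots,n$ supplies $K_i$ past responses and one future response:

$$X_{il}=\gamma_iu_{il}+\sigma_i\epsilon_{il},\quad l=1,\dots,K_i,\qquad\qquad Y_i=\gamma_iv_i+\sigma_i\tilde\epsilon_i. \tag{1}$$

The covariates are fixed and the errors are independent standard normal variables. The pairs $(\gamma_i,\sigma_i)$ are unobserved i.i.d. draws from an unknown law $G$, independent of the errors. The covariates enter through the past and combined precisions

$$a_i=\sum_l u_{il}^2,\qquad b_i=a_i+v_i^2 .$$

Write $\phi_s$ for the $N(0,s)$ density. The KL risk of a product prde $\hat{\boldsymbol p}=\prod_i\hat p_i(Y_i;\boldsymbol X)$ is

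$$R(G,\hat{\boldsymbol p})=\frac1n\sum_{i=1}^n\mathbb E_G\log\frac{\phi_{\sigma_i^2}(Y_i-v_i\gamma_i)}{\hat p_i(Y_i;\boldsymbol X)}. \tag{2}$$

Shrinkage reduces predictive KL risk [Komaki, 2001, George et al., 2006], and an empirical Bayes (EB) approach chooses the shrinkage prior by minimizing an estimate of that risk. For normal priors such estimates are explicit [George et al., 2021]. For other priors the risk involves a statistic of precision $b_i$, whereas unit $i$ is observed only with precision $a_i$.

Mukherjee and Yano [2025] overcome this by adding noise to more precise units. They obtain the rate $n^{-1/2}$, up to a design factor and an iterated logarithm, and an oracle inequality for three finite-dimensional families of priors. Their variances are known, and a unit with no sufficiently precise companion is left unshrunk. Sarkar et al. [2026] develop the method for unknown fixed effects, a common unknown variance and scarce replication.

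We determine how far this program can go when every unit is shrunk and every unit has its own unknown variance. We let effects and variances be dependent, a possibility emphasized by Gu and Koenker [2017] and Chen [2022]. Let $a$ and $b$ be the upper limits of the $a_i$ and the $b_i$, and put $\rho=a/b$. Then $\rho<1$ whenever the future covariates stay away from zero. For $\kappa\ge0$ define

$$\alpha(\rho,\kappa)=\frac12\int_0^{\tau_\kappa}\arcsin\frac{\rho y}{\sqrt{\kappa^2+y^2}}\,dy,\quad\text{where}\quad\int_0^{\tau_\kappa}\arcsin\frac{y}{\sqrt{\kappa^2+y^2}}\,dy=1 . \tag{3}$$

Suppose that the units have $(\kappa+o(1))\log n$ replicates, and at least two. Under the moment conditions of Sec. 2 and the design conditions of Sec. 3.3, we prove that the minimax error of uniform risk estimation is $n^{-\alpha(\rho,\kappa)+o(1)}$. The two ends of the curve are

$$\alpha(\rho,0)=\frac{\arcsin\rho}{\pi},\qquad\lim_{\kappa\to\infty}\alpha(\rho,\kappa)=\frac\rho2 .$$

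For example, a random intercept model with two past responses per unit has $\rho=2/3$. The optimal exponent is then $0.232\ldots$, while known variances allow any exponent below $1/3$. Consistent estimation of each $\sigma_i$ does not remove the loss, because the arcsine exponent persists for all $K_i=o(\log n)$.

Rates polynomially slower than $n^{-1/2}$ are familiar in Gaussian deconvolution of very smooth targets [Butucea and Comte, 2009, Kim and Sen, 2026]. Those results assume a known noise law. For unknown unequal variances, McIntyre and Stefanski [2011] construct density estimates from replicates. Devanarayan and Stefanski [2002] use replicate contrasts as added noise before extrapolating, and we borrow that device.

The closest analytic result is due to Brown and Grabovsky [2024]. They find the exponent $(2/\pi)\arcsin(1/x)$ for deterministic extrapolation of completely monotone functions from $[0,1]$ to $x>1$. Our case $\kappa=0$ is a statistical counterpart of their law. Our proofs use Carleman's continuation formula [Aizenberg, 1993], and they follow Polyanskiy and Wu [2019] in pairing two-point bounds with complex analysis. To our knowledge, the minimax results below and the curve (3) are new.

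Sec. 2 derives the risk and the properties of $\alpha$. Sec. 3 presents the estimator, the oracle inequality and the lower bounds. Sec. 4 lists what remains open. Proofs are in the Appendix.

## 2 Shrinkage Predictive Densities with Unknown Variances

Fix $B\ge2$. Let $\mathcal P$ be the class of laws $G$ such that

$$0<\sigma\le B,\qquad\mathbb E_G\gamma^4\le B,\qquad\mathbb E_G\log^2\sigma\le B,$$

and let $\mathcal P(\underline\sigma)$ be the subclass on which $\sigma\ge\underline\sigma$.

The data of unit $i$ are equivalent to $\dot X_i=a_i^{-1}\sum_lu_{il}X_{il}$ together with $K_i-1$ orthonormal residual contrasts $e_{il}$. Given $(\gamma_i,\sigma_i)$, these are independent, with

$$\dot X_i\sim N(\gamma_i,\sigma_i^2/a_i),\qquad e_{il}\sim N(0,\sigma_i^2).$$

The unobserved statistic $W_i=(a_i\dot X_i+v_iY_i)/b_i$ is conditionally $N(\gamma_i,\sigma_i^2/b_i)$.

### 2.1 Risk of Bayes prdes

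A hyper-parameter $h=(g,\varsigma)$ consists of a prior $g$ for the effects and a working noise level $\varsigma$. It determines the Bayes prde

$$\hat p^h_i(y;\boldsymbol X)=\frac{\int\phi_{\varsigma^2}(y-v_i\gamma)\,\phi_{\varsigma^2/a_i}(\dot X_i-\gamma)\,g(d\gamma)}{\int\phi_{\varsigma^2/a_i}(\dot X_i-\gamma)\,g(d\gamma)} .$$

These are the prdes of Mukherjee and Yano [2025] with a plug-in variance. We write $R(G,h)$ for their risk (2) and consider the nonparametric class

$$\mathcal H=\Big\{(g,\varsigma):\int\gamma^2g(d\gamma)\le B,\ \ B^{-1}\le\varsigma\le B\Big\}.$$

For $c>0$ put $\ell_{h,c}=\log(g*\phi_{\varsigma^2/c})$ and $F(h,c)=\mathbb E_G\,\ell_{h,c}(\gamma+\sigma Z/\sqrt c)$, where $Z$ is an independent standard normal variable.

**Proposition 1.** *For $G\in\mathcal P$ and $h\in\mathcal H$,*

$$R(G,h)=\frac12\mathbb E_G\Big\{\frac{\sigma^2}{\varsigma^2}-1-\log\frac{\sigma^2}{\varsigma^2}\Big\}+\frac1n\sum_{i=1}^n\Big\{\frac12\log\frac{b_i}{a_i}+F(h,a_i)-F(h,b_i)\Big\}. \tag{4}$$

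*Uniformly over $h\in\mathcal H$ and $c$ in a compact subset of $(0,\infty)$,*

$$|\ell_{h,c}(x)|\le C(1+x^2),\qquad|\ell_{h,c}'(x)|\le C(1+|x|). \tag{5}$$

Identity (4) rests on Lemma 2 of George et al. [2006]. If $g$ is normal or a point mass, then $\ell_{h,c}$ is quadratic and (4) can be estimated by sample moments.

### 2.2 Properties of the Exponent

**Proposition 2.** *The function $\alpha$ is continuous on $(0,1)\times[0,\infty)$ and strictly increasing in each argument. Moreover $\alpha(\rho,0)=\pi^{-1}\arcsin\rho$, and $\alpha(\rho,\kappa)\uparrow\rho/2$ as $\kappa\to\infty$.*

At $\rho=1/2$ the exponent rises from $1/6$ toward $1/4$. It is about $0.19$ at $\kappa=0.08$ and about $0.24$ at $\kappa=2.3$.

## 3 Proposed Methodology and Its Limits

### 3.1 KL Risk Estimation

Suppose that all $b_i\le b$. Let $\mathcal S$ be a set of $N$ units with $a_j\ge\rho b$ and $K_j\ge d+1$, where $d\ge1$. For $j\in\mathcal S$ put $\hat\sigma_j^2=d^{-1}\sum_{l\le d}e_{jl}^2$. We estimate $F(h,c)$ by $N^{-1}\sum_{j\in\mathcal S}T_j(h,c)$, where

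$$T_j(h,c)=\begin{cases}\ell_{h,c}\big(\dot X_j+(c^{-1}-a_j^{-1})^{1/2}e_{j1}\big),&c\le a_j,\\[4pt]\displaystyle\int\ell_{h,c}\big(\dot X_j+\hat\sigma_ja_j^{-1/2}y\big)\,Q_{a_j/c}(y)\,dy,&c>a_j.\end{cases} \tag{6}$$

The first line adds noise and is unbiased. The second removes noise with a signed kernel $Q_z$, which we now define.

Set $L=\log N$, $k=d/2$ and $V\sim\chi^2_d/d$. Define $I$, $\tau>0$ and $x_0$ by

$$I(y)=\int_0^{|y|}\arctan(t/k)\,dt,\qquad I(\tau)=L/2,\qquad x_0=\sqrt{k^2+\tau^2}-k. \tag{7}$$

Let $f(w)=w\log w-w$, with the principal logarithm and $f(0)=0$. For $\Re s\ge0$ put

$$H(s)=f(s+\mathrm i\tau)+f(s-\mathrm i\tau)-f(s+k)-s\log2+\pi\tau+\Re f(k+\mathrm i\tau). \tag{8}$$

Fix a smooth, even, real, compactly supported function $\chi$ equal to one on $[-1,1]$, and let

$$A_s(\xi)=(\xi^2/2)^s\,\chi(\xi/L^2)\big/\mathbb EV^s .$$

Put $\tilde A_m=A_m$ for $m=0,1,2$. For integers $1\le m\le x_0-1$ put

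$$\tilde A_{m+2}=\frac1{2\pi}\int_{-\tau}^{\tau}A_{2+\mathrm iy}\,\frac{e^{H(m)-H(\mathrm iy)}}{m-\mathrm iy}\,dy. \tag{9}$$

These functions are real and even. For $\rho\le z<1$, let $Q_z$ be the function with Fourier transform

$$\widehat Q_z(\xi)=\int e^{\mathrm i\xi y}Q_z(y)\,dy=\sum_{0\le m\le x_0+1}\frac{(1-z)^m}{m!}\tilde A_m(\xi).$$

Our risk estimate $\hat R(h)$ substitutes the estimates of $F$ into (4). It also replaces $\mathbb E_G\sigma^2$ and $\mathbb E_G\log\sigma^2$ by the averages over $\mathcal S$ of $e_{j1}^2$ and $\log e_{j1}^2-\mathbb E\log Z^2$.

**Theorem 1.** *Fix $0<\underline a\le b$, $\rho\in(0,1)$ and $\bar\kappa<\infty$. Suppose that $\underline a\le a_i\le b_i\le b$ for all $i$, and that $\mathcal S$ is as above with $1\le d\le\bar\kappa\log N$. There is a constant $C=C(B,\underline a,b,\rho,\bar\kappa)$ such that, for $N\ge C$,*

$$\sup_{G\in\mathcal P}\mathbb E_G\sup_{h\in\mathcal H}\big|\hat R(h)-R(G,h)\big|\le(\log N)^C\,N^{-\alpha(\rho,\,d/\log N)} .$$

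### 3.2 Calibrated EB prdes

Let $\mathcal H_0$ be any subset of $\mathcal H$, and let $\hat h\in\mathcal H_0$ be a measurable choice that minimizes $\hat R$ over $\mathcal H_0$ to within $1/N$. We compare the risk function evaluated at $\hat h$ with its oracle value. The difference is at most $2\sup_h|\hat R(h)-R(G,h)|+1/N$. Under the conditions of Theorem 1, after increasing $C$,

$$\sup_{G\in\mathcal P}\mathbb E_G\Big\{R(G,\hat h)-\inf_{h\in\mathcal H_0}R(G,h)\Big\}\le(\log N)^C\,N^{-\alpha(\rho,\,d/\log N)} . \tag{10}$$

This covers spike-and-slab priors, normal scale mixtures and discrete priors, subject to the second-moment bound. No dimension or entropy condition on $\mathcal H_0$ is needed.

### 3.3 Minimax Lower Bounds

The design may change with $n$. We make the following assumptions, for constants $0<\underline a\le a<b$ and $\kappa\in[0,\infty)$, and we put $\rho=a/b$.

**(A1)** $\underline a\le a_i\le a$ and $b_i\le b$ for all $i$.

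**(A2)** $\max_iK_i\le(\kappa+o(1))\log n$.

**(A3)** For every $\eta>0$, each of the following sets contains a fraction of the units that is bounded away from zero for large $n$:

$$\{i:b_i>b-\eta\},\qquad\big\{i:a_i>a-\eta,\ K_i\ge\max(2,(\kappa-\eta)\log n)\big\}.$$

Assumption A3 says that the bounds in A1 and A2 are approached. Since $a_i$ stays bounded, $\kappa$ measures information about the variances separately from information about the effects. One statement also uses the following condition, which holds under A1 whenever the $b_i$ lie in a fixed finite set.

**(A4)** For some fixed $b'<b$, every $b_i$ either equals $b$ or is at most $b'$.

Define $h_\pm=\big(\tfrac12\delta_0+\tfrac12\delta_{\pm2},\,1\big)\in\mathcal H$.

**Theorem 2.** *Assume A1–A3 and let $h=h_+$. Alternatively, assume A1–A4 and let $h=(g,\varsigma)\in\mathcal H$ be fixed, with $g$ neither normal nor a point mass. Then*

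$$\inf_{\tilde R}\sup_{G\in\mathcal P}\mathbb E_G|\tilde R-R(G,h)|=n^{-\alpha(\rho,\kappa)+o(1)},$$

*where the infimum is over all estimators based on $\boldsymbol X$. Moreover, for every $\epsilon>0$ there is a $\underline\sigma>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde R}\sup_{G\in\mathcal P(\underline\sigma)}\mathbb P_G\big\{|\tilde R-R(G,h)|\ge n^{-\alpha(\rho,\kappa)-\epsilon}\big\}\ge\frac12 .$$

Thus the risk of one such prde has the same minimax exponent as the whole risk function on $\mathcal H$. Theorem 2 also holds for the risk conditional on the realized $(\gamma_i,\sigma_i)$, which is the target used by Mukherjee and Yano [2025]. That risk has mean $R(G,h)$ and is an average of independent terms with bounded variance, so it differs from $R(G,h)$ by $O(n^{-1/2})$ in $L_2$.

The same construction limits calibration and prediction. Let $R^*(G)$ be the risk of the Bayes prde that knows $G$.

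**Theorem 3.** *Assume A1–A3. For every $\epsilon>0$ there is a $\underline\sigma>0$ such that the following hold for all large $n$.*

*(a) Every data-based choice $\tilde h\in\{h_+,h_-\}$ satisfies*

$$\sup_{G\in\mathcal P(\underline\sigma)}\mathbb E_G\big\{R(G,\tilde h)-\min_\pm R(G,h_\pm)\big\}\ge n^{-\alpha(\rho,\kappa)-\epsilon}.$$

*(b) Every product prde, whose factors may depend on all of $\boldsymbol X$, satisfies*

$$\sup_{G\in\mathcal P(\underline\sigma)}\{R(G,\hat{\boldsymbol p})-R^*(G)\}\ge n^{-2\alpha(\rho,\kappa)-\epsilon}.$$

Part (a) shows that no method of calibration improves the exponent in (10) for general $\mathcal H_0$.

## 4 Discussion and Future Work

The shortfall from $n^{-1/2}$ has two sources. The first is that some future statistics are more precise than any observed unit. If the $\sigma_i$ are revealed, one can simulate any number of contrasts, and Theorem 1 gives every exponent below $\rho/2$. The second is that the variances are unknown. This lowers the exponent to $\alpha(\rho,\kappa)$, and the loss is polynomial for every finite $\kappa$.

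Several questions remain open. Our least favorable laws make $\gamma$ and $\sigma$ dependent, and $\underline\sigma$ depends on $\epsilon$. We therefore do not determine the exponent under independence, or for a prescribed ratio of largest to smallest variance. Particular families $\mathcal H_0$ may allow faster calibration than (10), and we have no upper bound matching Theorem 3(b). Finally, the lower bounds remain valid when the fixed effects are unknown, but we prove the upper bound only when they are known.

## 5 Appendix

Constants $C$ may change from line to line. The parameter $L$ is always large, so $L^C$ absorbs constant factors.

**Proof of Proposition 1.** Completing the square gives

$$\phi_{\varsigma^2/a_i}(\dot X_i-\gamma)\,\phi_{\varsigma^2}(Y_i-v_i\gamma)=\phi_{\varsigma^2/b_i}(W_i-\gamma)\,\phi_{\varsigma^2b_i/a_i}(Y_i-v_i\dot X_i).$$

Hence

$$\log\hat p_i^h=\ell_{h,b_i}(W_i)-\ell_{h,a_i}(\dot X_i)+\log\phi_{\varsigma^2b_i/a_i}(Y_i-v_i\dot X_i).$$

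Since $Y_i-v_i\dot X_i$ is conditionally $N(0,\sigma_i^2b_i/a_i)$, (4) follows.

With $s=\varsigma^2/c$, Jensen's inequality gives $-(x^2+B)/s\le\ell_{h,c}(x)+\frac12\log(2\pi s)\le0$. The function $\ell_{h,c}(x)+x^2/(2s)$ is a log-Laplace transform and so is convex. Bounding its derivative by difference quotients with steps $\pm(1+|x|)$ proves (5). ∎

**Proof of Proposition 2.** Put $r=\kappa/\tau_\kappa$ and $\varphi_r(z)=(r+\sqrt{r^2+1-z^2})^{-1}$. Differentiating (3) gives $2\,\partial_z\alpha(z,\kappa)=\tau_\kappa\varphi_r(z)$. Therefore

$$2\alpha(\rho,\kappa)=\frac{\int_0^\rho\varphi_r}{\int_0^1\varphi_r},\qquad\kappa=\frac r{\int_0^1\varphi_r}.$$

The second expression is a continuous increasing bijection of $[0,\infty)$. This gives continuity of $\alpha$, and monotonicity in $\rho$ is clear.

Since $\partial_r\log\varphi_r(z)=-(r^2+1-z^2)^{-1/2}$ strictly decreases in $z$, the first ratio strictly increases in $r$. It equals $(2/\pi)\arcsin\rho$ at $r=0$. It tends to $\rho$ as $r\to\infty$ because $2r\varphi_r\to1$ uniformly. ∎

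### A harmonic function used in both bounds

Let $L$ be large, $1\le d\le\bar\kappa L$ and $k=d/2$, and use (7)–(8). The inequalities $(\tau/2)\arctan(\tau/2k)\le I(\tau)\le\pi\tau/2$ show that $\tau\asymp x_0\asymp L$. Put $U=\Re H$ and

$$J(z)=\int_0^\tau\arcsin\frac{zy}{\sqrt{k^2+y^2}}\,dy=L\,\alpha(z,d/L).$$

Then $J(z)\le L/2$ and $J'(z)=\tau^2\big/\big(k+\sqrt{k^2+(1-z^2)\tau^2}\big)$.

For $\Re w\ge0$ and real $|r|\le3$ with $\Re w+r\ge1/2$, Stirling's formula gives

$$\log|\Gamma(w+r)|=\Re f(w)+O(\log(2+|w|)). \tag{11}$$

Also $I(y)=f(k)-\Re f(k+\mathrm iy)$ and $\mathbb EV^s=k^{-s}\Gamma(k+s)/\Gamma(k)$. So for $|r|\le2$ with $k+r\ge1/2$,

$$\log|\mathbb EV^{r+\mathrm iy}|=-I(y)+O(\log(L+|y|)). \tag{12}$$

**Lemma 1.** *For $x\ge0$, $y\in\mathbb R$ and $0\le z<1$:*

*(a) $U(\mathrm iy)=I(y)-L/2-\pi(|y|-\tau)_+$.*

*(b) $U(x+\mathrm iy)\le f(x)-(|y|-\tau-2x)_+$. Also $U(s)=f(\Re s)$ on the arc $\mathcal C=\{s:\Re s\ge0,\ |s+k|^2=k^2+\tau^2\}$.*

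*(c) $\max_{x\ge0}\{U(x)-f(x)+x\log(1-z)\}=-J(z)$, attained at $x=(1-z)J'(z)$.*

*Proof.* Part (a) follows from $\Re f(\mathrm iy)=-\pi|y|/2$.

For (b), symmetry and continuity let us take $s=x+\mathrm iy$ with $x,y>0$. Direct calculation gives

$$e^{H'(s)}=\frac{s^2+\tau^2}{2(s+k)}=x+\frac{k^2+\tau^2-|s+k|^2}{2(s+k)}. \tag{13}$$

Since $0<\arg(s+\mathrm i\tau)-\arg(s+k)<\pi/2$, we have

$$-\pi/2<\arg(s-\mathrm i\tau)<\Im H'(s)<\pi .$$

Thus $\Im H'$ has the sign of the imaginary part of (13). On $\mathcal C$ we get $H'=\log x$, so $U(s)-f(x)$ is constant along $\mathcal C$. By (a), it vanishes at the endpoint $\mathrm i\tau$.

Next, $\partial_yU=-\Im H'$ is positive inside the circle and negative outside. For $x\le x_0$ it follows that $\max_yU(x+\mathrm iy)=f(x)$. For $x>x_0$ the maximum is at $y=0$, and $U(x)\le f(x)$ because $(U-f)'<0$ on $(x_0,\infty)$ by (13). Finally, $\partial_yU\le-\arctan2<-1$ when $y\ge\tau+2x$. This proves (b).

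In (c), the derivative in $x$ has the sign of $(1-z)\tau^2-2kx-(1+z)x^2$. Its only positive root is $(1-z)J'(z)$. By the envelope theorem, the maximum has derivative $-J'(z)$ in $z$. At $z=0$ the maximum is zero by (b). ∎

### The upper bound

**Proof of Theorem 1.** Step 1 bounds the kernel, Step 2 the bias and Step 3 the fluctuations.

*Step 1.* Let $\|\cdot\|_*$ be the norm of the Sobolev space $W^{3,2}(\mathbb R)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int(1+y^2)|Q(y)|\,dy\le C\|\widehat Q\|_* . \tag{14}$$

Write $t=\xi^2/2$, and define $\psi_s(\xi)=t^se^{-t}$ and $\mathcal TA(\xi)=e^{-t}\,\mathbb EA(\sqrt V\xi)$. The map $s\mapsto\psi_{s+2}$ is holomorphic into $W^{3,2}$ on $\Re s>-1/2$.

For $x=\Re s\ge0$, the derivatives of $\psi_{s+2}$ of order at most three are bounded by $C(2+|s|)^3(1+t)^4t^xe^{-t}$. Since $\sup_tt^xe^{-t}=e^{f(x)}$ and $f(x+5)=f(x)+O(\log(2+x))$,

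$$\|\psi_{s+2}\|_*\le C(2+|s|)^Ce^{f(\Re s)}. \tag{15}$$

Now let $s\in\{0,1\}$, or $s=2+\mathrm iy$ with $|y|\le\tau$. We claim that

$$\|A_s\|_*\le L^Ce^{I(\Im s)},\qquad\|\mathcal TA_s-\psi_s\|_*\le e^{-L^2/9}. \tag{16}$$

The first bound follows from (12). For the second, note that

$$\mathcal TA_s-\psi_s=\psi_s\cdot\mathbb E\big[V^s\{\chi(\sqrt V\xi/L^2)-1\}\big]\big/\mathbb EV^s .$$

The expectation in the numerator and its first three derivatives are bounded by $C\,\mathbb E[(1+V)^4\,1\{V\xi^2\ge L^4\}]$. Jensen's inequality gives $\mathbb Ee^{V/4}\le\sqrt2$. So this quantity is bounded everywhere and is $O(e^{-L^2/8})$ on $|\xi|\le L$. On $|\xi|>L$, the Sobolev norm of $\psi_s$ is at most $L^Ce^{-L^2/4}$. Since $|\mathbb EV^s|^{-1}\le L^Ce^{L/2}$, (16) follows.

Let $\Omega$ be the region bounded by $\mathcal C$ and the segment $[-\mathrm i\tau,\mathrm i\tau]$. An integer $1\le m\le x_0-1$ lies in $\Omega$ at distance at least one from the boundary. Cauchy's formula gives

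$$\psi_{m+2}=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\psi_{s+2}\,\frac{e^{H(m)-H(s)}}{s-m}\,ds .$$

By (15) and Lemma 1(b), the arc contributes at most $L^Ce^{U(m)}$ in norm. The segment contributes (9) with $\psi$ in place of $A$. Hence (16) and Lemma 1(a) give

$$\|\mathcal T\tilde A_{m+2}-\psi_{m+2}\|_*\le L^Ce^{U(m)},\qquad\|\tilde A_{m+2}\|_*\le L^Ce^{U(m)+L/2}.$$

By (15), the expansion $e^{-zt}=\sum_{m\ge0}(1-z)^m\psi_m/m!$ converges in norm for $\rho\le z<1$. The terms with $m>x_0+1$ have total norm at most $L^C(1-\rho)^{x_0}$. Lemma 1(b,c) and $m!\ge e^{f(m)}$ give

$$(1-\rho)^{x_0}\le e^{-J(\rho)},\qquad(1-\rho)^me^{U(m)}/m!\le e^{-J(\rho)} .$$

We sum the $O(L)$ remaining terms, using (16) for the first three, and obtain

$$\sup_{\rho\le z<1}\|\mathcal T\widehat Q_z-\widehat{\phi_z}\|_*\le L^Ce^{-J(\rho)}. \tag{17}$$

Applying (14) term by term also shows that $\bar Q=\sup_{\rho\le z<1}|Q_z|$ satisfies

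$$\int(1+y^2)\bar Q(y)\,dy\le L^Ce^{L/2-J(\rho)}. \tag{18}$$

*Step 2.* Suppose $c>a_j$ and put $z=a_j/c\in[\rho,1)$. Given $(\gamma_j,\sigma_j)$, the mean of $T_j(h,c)$ is the integral of $\ell_{h,c}(\gamma_j+\sigma_ja_j^{-1/2}y)$ against the function with Fourier transform $\mathcal T\widehat Q_z$. The same integral against $\phi_z$ has expectation $F(h,c)$. By (5), (14) and (17), the bias is at most $L^Ce^{-J(\rho)}$, uniformly in $h$, $c$, $j$ and $G$. For $c\le a_j$ there is no bias.

*Step 3.* Let $\Xi_1,\dots,\Xi_N$ be independent with $\mathbb E\Xi_j^4\le M^4$, where $M\ge1$, and let $|w_j|\le1$ be constants. Put

$$\Psi(x)=N^{-1}\sum_jw_j\{1(\Xi_j\le x)-\mathbb P(\Xi_j\le x)\}.$$

Markov's inequality and a variance bound give

$$\mathbb E|\Psi(x)|\le\min\{N^{-1/2},\ N^{-1/2}M^2x^{-2},\ 2M^4x^{-4}\}.$$

Integrating by parts, and splitting the integral at $|x|=M$ and $|x|=MN^{1/4}$, we get

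$$\mathbb E\sup_{\ell:\,|\ell'(x)|\le1+|x|}\Big|\frac1N\sum_jw_j\{\ell(\Xi_j)-\mathbb E\ell(\Xi_j)\}\Big|\le\int(1+|x|)\,\mathbb E|\Psi(x)|\,dx\le\frac{CM^2L}{\sqrt N}. \tag{19}$$

Fix $c$. By (5), we can apply (19) directly to the units with $a_j\ge c$. For the other units we apply it at each $y$, with

$$\Xi_j=\dot X_j+\hat\sigma_ja_j^{-1/2}y,\qquad w_j=Q_{a_j/c}(y)/\bar Q(y),\qquad M^2=C(1+y^2).$$

We then integrate over $y$ using (18). Since $\sqrt N=e^{L/2}$, the expected supremum over $h$ of the fluctuation is at most $L^Ce^{-J(\rho)}$.

The estimates of $\mathbb E_G\sigma^2$ and $\mathbb E_G\log\sigma^2$ are unbiased with variance $O(1/N)$. Averaging over $i$ in (4) completes the proof. ∎

### The lower bounds

Assume A1–A3 and fix a small $\eta>0$. From now on $L=\log n$ and $d=\lceil(\kappa+\eta)L\rceil$, with $k,V,\tau,U,J$ defined from these values. Constants may depend on $\eta$. For fixed $z\in(0,1)$, Proposition 2 gives $e^{-J(z)}=n^{-\alpha(z,\kappa+\eta)+o(1)}$.

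For an integrable function $\varphi$ on $(0,\infty)$, let $D[\varphi]$ be the signed density of $\log(tV)$ when $t$ has the signed density $\varphi$ and $V$ is independent of $t$. The next lemma constructs a perturbation of the variances that the contrasts can hardly detect.

**Lemma 2.** *There is a smooth real function $\nu$ supported in $[\eta L,C_1L]$, whose derivatives of order at most six are bounded by $L^C$, with the following properties. Put $D=D[e^{-t}\nu]$ and $\Phi(z)=\int e^{-zt}\nu(t)\,dt$.*

*(a) $D$ and its first four derivatives are bounded by $L^Cn^{-1/2}$.*

*(b) $|\Phi|\le L^Cn^{-1/2}$ on $[1,\infty)$, and $\Phi\ge-L^Cn^{-1/2}$ on $[\rho,\infty)$.*

*(c) For each fixed $z_1\in[\rho,1)$, $\Phi\ge L^{-C}n^{-\eta}e^{-J(z_1)}$ on $[\rho,z_1]$, and $|\Phi|\le L^Ce^{-J(z_1)}$ on $[z_1,\infty)$.*

*Proof.* Define

$$\mathcal M(s)=e^{\pi\tau+\Re f(k+\mathrm i\tau)}\,2^{-s}\,\frac{\Gamma(s+1+\mathrm i\tau)\Gamma(s+1-\mathrm i\tau)}{\Gamma(s+k)} .$$

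This function is holomorphic on $\Re s>-1$ and positive on $[0,\infty)$. By (11), for $\Re s\ge0$ and $0\le r\le2$,

$$\log|\mathcal M(s+r)|=U(s)+O(\log(L+|s|)). \tag{20}$$

By Lemma 1(b), the inverse Mellin transform

$$\mu(t)=\frac1{2\pi}\int\mathcal M(x+\mathrm iy)\,t^{-x-\mathrm iy}\,dy$$

converges absolutely and does not depend on $x\ge0$. It is real by conjugate symmetry. Choosing $x=t$ gives the first relation below, and Mellin inversion gives the second:

$$|\mu(t)|\le(L+t)^Ce^{-t},\qquad\int_0^\infty t^s\mu(t)\,dt=\mathcal M(s+1)\quad(\Re s>-1). \tag{21}$$

Let $t_1=2L/\rho$. Let $\varrho$ be a fixed smooth probability density supported in $[0,1]$, translated by $\eta L$. Define

$$\nu=(e^t\mu\,1_{(0,t_1)})*\varrho .$$

The support and derivative bounds follow from (21). So does the tail bound

$$\int_{t_1}^\infty e^{(1-\rho)t}|\mu(t)|\,dt\le L^Cn^{-2}. \tag{22}$$

The two-sided Laplace transform of $D[\mu]$ is $\mathcal M(s+1)\,\mathbb EV^s$. At $s=\pm\frac12+\mathrm iy$, its modulus is at most

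$$(L+|y|)^C\,n^{-1/2}\,e^{-\pi(|y|-\tau)_+},$$

by (12), (20) and Lemma 1(a). Inversion on these two lines gives $|D[\mu](\lambda)|\le L^Cn^{-1/2}e^{-|\lambda|/2}$. With (22), this yields $\|D[\mu1_{(0,t_1)}]\|_1\le L^Cn^{-1/2}$.

By spherical symmetry, $\|D[\varphi]\|_1$ equals the total variation norm of the signed mixture $\int N(0,t\,\mathrm{Id}_d)\varphi(t)\,dt$ on $\mathbb R^d$. Now $e^{-t}\nu=(\mu1_{(0,t_1)})*(e^{-t}\varrho)$. The mixture for $e^{-t}\nu$ is therefore the convolution of the mixture for $\mu1_{(0,t_1)}$ with a sub-probability measure. Hence

$$\|D\|_1\le L^Cn^{-1/2}. \tag{23}$$

For $z\ge1$, $\Phi(z)$ is the Fourier transform of that mixture at a point of squared length $2(z-1)$. So (23) proves the first part of (b).

For $|y|\le\tau$, (23) bounds $|\widehat D(y)|$. For $|y|>\tau$, (12) gives $|\widehat D(y)|\le(L+|y|)^Ce^{-I(y)}$, and

$$I(y)\ge L/2+(|y|-\tau)\arctan(\tau/k).$$

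Since $\tau/k$ is bounded below, Fourier inversion proves (a).

For $\rho\le z\le1$, (21) and (22) give

$$\Phi(z)=\Big(\int e^{-zt}\varrho(t)\,dt\Big)\{\Phi_0(z)+O(L^Cn^{-2})\},\qquad\Phi_0(z)=\sum_{m\ge0}\frac{(1-z)^m}{m!}\mathcal M(m+1).$$

The first factor lies in $[e^{-1}n^{-\eta},1]$. The series has nonnegative terms and decreases in $z$, which completes (b).

By (11) and (20), the $m$th term at $z_1$ equals

$$\exp\{U(m)-f(m)+m\log(1-z_1)+O(\log(L+m))\}.$$

By Lemma 1(c), each term with $m\le CL$ is at most $L^Ce^{-J(z_1)}$. By Lemma 1(b), the later terms sum to at most $n^{-1}$ when the cutoff constant is large. The maximizer in Lemma 1(c) is of order $L$, and $(U-f)'$ is bounded within distance one of it. The term with the nearest index is therefore at least $L^{-C}e^{-J(z_1)}$. Thus $\log\Phi_0(z_1)=-J(z_1)+O(\log L)$. Monotonicity and (b) now give (c). ∎

We next turn $\nu$ into a pair of laws. Write $\check\beta(x)=\int e^{\mathrm i\xi x}\beta(\xi)\,d\xi$.

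**Lemma 3.** *There are constants $C_2,\underline\sigma>0$ for which the following holds with $\omega=C_2\sqrt L$. Let $\beta=\beta_n$ be smooth and supported in $[\omega,3\omega]$, with derivatives of order at most six bounded uniformly in $n$. For large $n$ there are $G_\pm\in\mathcal P(\underline\sigma)$ and $\varepsilon_n=L^{-C}$ such that:*

*(a) The squared Hellinger distance between the laws of the past data of unit $i$ under $G_+$ and $G_-$ is $o(1/n)$, uniformly in $i$.*

*(b) The law $G_0=(G_++G_-)/2$ is invariant under $\gamma\mapsto-\gamma$, and $\sigma$ has the same law under $G_+$ and $G_-$.*

*(c) For every $c>0$, the density of $\gamma+\sigma Z/\sqrt c$ under $G_\pm$ equals its density under $G_0$ plus $\pm\varepsilon_n\Phi(a/c)\,\Re\check\beta$.*

*Proof.* Write $\theta=\sigma^2$ and define

$$\Delta(\gamma,\theta)=\Re\int e^{\mathrm i\xi\gamma}\beta(\xi)\,\frac{\xi^2}{2a}\,\nu\Big(\frac{\theta\xi^2}{2a}\Big)\,d\xi .$$

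This vanishes unless $\theta\in[\theta_1,\theta_2]$, where $\theta_1=2a\eta/(9C_2^2)$ and $\theta_2=2aC_1/C_2^2$. Six integrations by parts give $|\Delta|\le L^C(1+|\gamma|)^{-6}$. Since $\beta$ vanishes near zero, $\int\Delta(\gamma,\theta)\,d\gamma=0$ for every $\theta$.

The Chernoff bound for either tail of $V$ at $x$ is $(xe^{1-x})^{d/2}$, and $d\ge\eta L$. We can therefore fix $C_2$ large, and then $\theta_0>0$ small, so that $2\theta_0<\theta_1<\theta_2<1/2$ and

$$\mathbb P\{\theta V\notin[2\theta_0,1/2]\}\le n^{-2}\quad\text{for all }\theta\in[\theta_1,\theta_2]. \tag{24}$$

Under $G_0$, let $\gamma$ have density proportional to $(1+\gamma^2)^{-3}$, and let $\theta$ be independent and uniform on $[\theta_0,1]$. Then $\mathbb E\gamma^4=1$ and $\mathbb E\log^2\sigma\le1/2$. Define $G_\pm$ by adding $\pm\varepsilon_n\Delta$ to the density of $G_0$. If the power in $\varepsilon_n=L^{-C}$ is large, then $dG_\pm/dG_0\in[1/2,3/2]$. Hence $G_\pm\in\mathcal P(\sqrt{\theta_0})$, and (b) holds.

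Convolution with $\phi_{\theta/c}$ multiplies the integrand of $\Delta$ by $e^{-\theta\xi^2/(2c)}$. Integrating over $\theta$ with the substitution $t=\theta\xi^2/(2a)$ proves (c).

For (a), consider a reference unit with precision $a$ and $d$ contrasts. By A2, $K_i\le d$ for large $n$. The data of unit $i$ can thus be generated from the reference unit as

$$\big(\dot X+(a_i^{-1}-a^{-1})^{1/2}e_d,\ e_1,\dots,e_{K_i-1}\big).$$

It suffices to treat the reference unit, for which $(\dot X,\log\hat\sigma^2)$ is sufficient. Under $G_\pm$ this statistic has density $p_\pm=p_0\pm\varepsilon_np_1$. The same substitution gives

$$p_1(x,\lambda)=\Re\int e^{\mathrm i\xi x}\beta(\xi)\,D\Big(\lambda+\log\frac{\xi^2}{2a}\Big)\,d\xi .$$

By Lemma 2(a) and four integrations by parts, $|p_1|\le L^Cn^{-1/2}(1+|x|)^{-4}$.

Let $E=\{(x,\lambda):2\theta_0\le e^\lambda\le1/2\}$. Under $G_0$, the conditional density of $\dot X$ given $\theta$ is at least $C^{-1}(1+|x|)^{-6}$. On the range of $\lambda$ in $E$, the density of $\log(\theta V)$ is at least $\theta_0\,\mathbb P(1/2\le V\le2)$. Hence $p_0\ge C^{-1}(1+|x|)^{-6}$ on $E$. Using (24) outside $E$,

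$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le2\varepsilon_n^2\int_E\frac{p_1^2}{p_0}+2\varepsilon_n\int_{E^c}|p_1|\le\frac{\varepsilon_n^2L^C}n+\frac1{n^2}.$$

A sufficiently large power in $\varepsilon_n$ makes this $o(1/n)$. ∎

The last lemma shows that every non-normal prior responds to some such perturbation. Fix a smooth function $0\le\chi_1\le1$ supported in $[1,3]$ and equal to one on $[3/2,5/2]$.

**Lemma 4.** *Fix $c>0$ and $h=(g,\varsigma)\in\mathcal H$, with $g$ neither normal nor a point mass, and put $\ell=\ell_{h,c}$. For every large $\omega$ there is a smooth $\beta$ supported in $[\omega,3\omega]$, with derivatives of order at most six bounded uniformly in $\omega$, such that $\int\ell\,\Re\check\beta\ge e^{-C\omega}$.*

*Proof.* The density $q=g*\phi_{\varsigma^2/c}$ extends to an entire function of order at most two. If it had no zeros, Hadamard's factorization theorem would make it a normal density. Then $g$ would be normal or a point mass. By conjugate symmetry, $q$ therefore has a zero $x_1+\mathrm iy_1$ with $y_1>0$. The function $\ell'=q'/q$ is meromorphic, with simple poles and positive integer residues.

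Put $\vartheta=1/(800y_1)$ and

$$P(\zeta)=\mathrm i(\zeta-x_1)-\vartheta(\zeta-x_1)^2,\qquad S(\lambda)=\int_{\mathbb R}\ell'(x)e^{\lambda P(x)}\,dx .$$

Choose a rectangle $\{|x-x_1|\le r_1,\ 0\le y\le r_2\}$ whose boundary avoids the poles, with $\vartheta r_1^2\ge2y_1$ and $4y_1\le r_2\le5y_1$. We have

$$\Re P(x+\mathrm iy)=-y+\vartheta y^2-\vartheta(x-x_1)^2 .$$

This is at most $-2y_1$ on the top side, on the vertical sides and on the real axis outside the rectangle. By (5) and the residue theorem,

$$S(\lambda)=2\pi\mathrm i\sum_jm_je^{\lambda P(\zeta_j)}+O(e^{-2y_1\lambda}),$$

where the $\zeta_j$ are the finitely many enclosed poles and $m_j\ge1$.

Let $p=\max_j\Re P(\zeta_j)$, so that $p\ge-y_1$. The terms attaining $p$ sum to $e^{\lambda p}$ times a finite sum of oscillating exponentials with positive integer coefficients. The mean square of that sum over any interval of length $\lambda_0$ is at least $1-C/\lambda_0$. The other terms are $o(e^{\lambda p})$. So for a fixed $\lambda_0$ and every large $\omega$, some $\lambda\in[2\omega,2\omega+\lambda_0]$ satisfies

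$$|S(\lambda)|\ge e^{-y_1\lambda}\ge e^{-3y_1\omega}.$$

For this $\lambda$, $e^{\lambda P}=\check\beta_0$ with $\beta_0(\xi)=e^{-\mathrm i\xi x_1}\phi_{2\vartheta\lambda}(\xi-\lambda)$. Let $\beta_1(\xi)=\chi_1(\xi/\omega)\beta_0(\xi)$. On the support of $\beta_0-\beta_1$ we have $|\xi-\lambda|\ge\omega/3$, and hence $(\xi-\lambda)^2/(4\vartheta\lambda)\ge7y_1\omega$. So $\beta_0-\beta_1$ and its third derivative have $L_1$ norms $O(e^{-4y_1\omega})$. It follows that

$$|\check\beta_0(x)-\check\beta_1(x)|\le Ce^{-4y_1\omega}(1+|x|)^{-3}.$$

By (5), $|\int\ell'\check\beta_1|\ge e^{-3y_1\omega}/2$ for large $\omega$. Integrate by parts, and take $\beta(\xi)=(\xi/\omega)\beta_1(\xi)$ multiplied by a suitable constant of modulus one. ∎

**Proof of Theorem 2.** For the upper bound, apply Theorem 1 with $\mathcal S$ equal to the second set in A3, with $(a-\eta)/b$ in place of $\rho$, and with $\max\{1,\lceil(\kappa-\eta)\log n\rceil-1\}$ contrasts. Let $\eta\downarrow0$ and use Proposition 2.

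For the lower bound, take $G_\pm$ from Lemma 3. By Lemma 3(a) and independence, the total variation distance between the two laws of $\boldsymbol X$ tends to zero. Put $\Lambda_h(c)=\int\ell_{h,c}\,\Re\check\beta$. By (5) and four integrations by parts in $\check\beta$, $|\Lambda_h(c)|\le C\omega$ on $[\underline a,b]$. By (4) and Lemma 3(b,c),

$$R(G_\pm,h)=R(G_0,h)\mp\Theta(h), \tag{25}$$

where

$$\Theta(h)=\frac{\varepsilon_n}n\sum_i\big\{\Phi(a/b_i)\Lambda_h(b_i)-\Phi(a/a_i)\Lambda_h(a_i)\big\}.$$

We show in each case that, for small $\eta$ and a suitable $\beta$,

$$\Theta(h)\ge n^{-\alpha(\rho+\eta,\,\kappa+\eta)-\eta-o(1)}. \tag{26}$$

*Case 1: $h=h_+$.* The function $\ell_{h_\pm,c}(x)$ is a quadratic plus $\log\cosh(c(x\mp1))$. Quadratics integrate to zero against $\check\beta$. The Fourier transform of $(\log\cosh cx)''$ is $\pi\xi/\sinh(\pi\xi/2c)$. With $\beta(\xi)=\mathrm i\sin(\xi)\chi_1(\xi/\omega)$, we therefore obtain

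$$\Lambda_{h_\pm}(c)=\pm\int\chi_1(\xi/\omega)\,\frac{\pi\sin^2\xi}{\xi\sinh(\pi\xi/2c)}\,d\xi. \tag{27}$$

Thus $\Lambda_{h_+}(c)\ge e^{-C\omega}=n^{-o(1)}$ uniformly on $[\underline a,b]$.

By A3, a positive fraction of the units have $a/b_i\le\rho+\eta$. For their terms $\Phi(a/b_i)\Lambda_{h_+}(b_i)$, use Lemma 2(c) with $z_1=\rho+\eta$. By Lemma 2(b), all other terms together contribute at least $-L^Cn^{-1/2}$. This proves (26), since $\alpha(\rho+\eta,\kappa+\eta)+\eta<1/2$ for small $\eta$.

*Case 2: A4 holds.* We may assume $b'>a$. Take $\beta$ from Lemma 4 with $c=b$. By A3 and A4, a positive fraction of the units have $b_i=b$. Their terms $\Phi(\rho)\Lambda_h(b)$ contribute at least $n^{-\alpha(\rho,\kappa+\eta)-\eta-o(1)}$.

By Lemma 2(c), all other terms contribute at most $n^{-\alpha(a/b',\kappa+\eta)+o(1)}$ in absolute value. Since $a/b'>\rho$, Proposition 2 shows that they are negligible for small $\eta$. So (26) holds again.

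Given $\epsilon$, choose $\eta$ so small that $\Theta(h)\ge n^{-\alpha(\rho,\kappa)-\epsilon}$ for large $n$. The two events $\{|\tilde R-R(G_\pm,h)|<\Theta(h)\}$ are disjoint. Their probabilities under the respective laws therefore sum to at most $1+o(1)$. This proves the bound in probability, and hence the bound in expectation. ∎

**Proof of Theorem 3.** Use the laws $G_\pm$ of Case 1.

(a) The symmetry of $G_0$ gives $R(G_0,h_+)=R(G_0,h_-)$, and (27) gives $\Theta(h_-)=-\Theta(h_+)$. By (25), $h_\pm$ is the better choice under $G_\pm$, and the wrong choice costs $2\Theta(h_+)$. Any rule chooses wrongly with probability at least $1/2-o(1)$ under one of the two laws. Now apply (26) with $\eta$ small.

(b) Fix a unit with $a/b_i\le\rho+\eta$. Under $G_\pm$, let $m_\pm$ be the density of its past data $\boldsymbol X_i$, and let $r_\pm(\cdot\mid\boldsymbol X_i)$ be the conditional density of $Y_i$. By independence, $r_\pm$ is also the conditional density given all of $\boldsymbol X$. The excess risk for this unit is therefore $\mathbb E_{G_\pm}\mathrm{KL}(r_\pm\|\hat p_i)$.

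On $\xi>0$, the Fourier transform of $\Re\check\beta$ has modulus $\pi|\beta(\xi)|$. So $\|\Re\check\beta\|_1\ge\pi$ for large $n$. Since $W_i$ is a function of $(\boldsymbol X_i,Y_i)$, Lemmas 2(c) and 3(c) give

$$\|m_+r_+-m_-r_-\|_1\ge2\pi\varepsilon_n\Phi(a/b_i)\ge s_n,\qquad s_n=n^{-\alpha(\rho+\eta,\kappa+\eta)-\eta-o(1)},$$

uniformly over these units. By Lemma 3(a), $\|m_+-m_-\|_1=o(n^{-1/2})$, which is $o(s_n)$ for small $\eta$. Hence

$$\int\min(m_+,m_-)\,\|r_+-r_-\|_1\ge\|m_+r_+-m_-r_-\|_1-\|m_+-m_-\|_1\ge s_n/2 .$$

The minimum of the two joint densities of the other units integrates to $1-o(1)$. By independence and the triangle inequality,

$$\sum_\pm\mathbb E_{G_\pm}\|\hat p_i-r_\pm\|_1\ge s_n/4 .$$

Pinsker's and Jensen's inequalities give $\sum_\pm\mathbb E_{G_\pm}\mathrm{KL}(r_\pm\|\hat p_i)\ge s_n^2/64$. By A3 this holds for a positive fraction of the units, and the other units have nonnegative excess risk. Averaging over $i$ and taking $\eta$ small completes the proof. ∎
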